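# A Short Proof of Secure Backdoor Mitigation via Random Partitions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chen, De and Servedio [CDS26] showed that a possibly backdoored classifier on $\{0,1\}^d$ can be locally corrected to a nearly optimal $k$-junta from a class chosen by the user, with a number of queries independent of $d$. Their proof imports the coordinate oracles of De, Mossel and Neeman [DMN19] and then strengthens them to withstand worst-case inputs and a corrupted model. We give a short, self-contained proof of the full theorem. Our coordinate oracle is a block of a random partition of the variables, and it is evaluated by comparing one empirical average with a threshold. Its correctness comes from counting weighted collisions. Each of its queries is uniform on the whole cube, whatever the input, so it needs no strengthening.

## 1 Introduction

A user who outsources the training of a classifier may receive a model that is accurate on typical inputs and wrong on a few that the developer has chosen. Such backdoors can be computationally undetectable [GKVZ22]. Goldwasser, Shafer, Vafa and Vaikuntanathan [GSVV25] proposed removing them without detecting them, and did so for certain structured labeling functions. Chen, De and Servedio [CDS26] obtained a guarantee for arbitrary labeling functions, using machinery from tolerant junta testing. This paper proves their theorem without that machinery.

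**Setup.** Examples are uniform over $\{0,1\}^d$ and are labeled by an arbitrary *target* $f:\{0,1\}^d\to\{\pm1\}$. The user can query only a *model* $\tilde f$, which differs from $f$ on at most an $\varepsilon_0$ fraction of the cube. She picks a sparsity $k$ and a hypothesis class $\mathcal C$ closed under restrictions and renaming of variables. We write $\mathcal C_k$ for the members of $\mathcal C$ that depend on at most $k$ variables, and $\mathcal C'_k$ for those that depend only on $x_1,\dots,x_k$.

**The goal.** A *local mitigator* uses a few queries to $\tilde f$ to evaluate some function $g$ at any requested point. It is *secure* if the distribution of $g$ is close to one that does not depend on $\tilde f$. It is *accurate* if $g$ predicts $f$ nearly as well as the best member of $\mathcal C_k$.

### 1.1 Our results

We reprove the main theorem of [CDS26].

**Main theorem (informal version of Theorem 3).** *If $\varepsilon_0\le 1/\mathrm{poly}(k,1/\beta,\log|\mathcal C'_k|)$, then $\mathrm{poly}(k,1/\beta,\log|\mathcal C'_k|)$ queries to $\tilde f$ suffice to build a local mitigator that is secure and accurate to within $\beta$. Evaluating it at any point with error probability $\delta$ takes $\mathrm{poly}(k/\beta)\log(1/\delta)$ queries.*

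**Discussion.** The proof uses only Parseval's identity and the inequalities of Cauchy–Schwarz, Markov and Hoeffding. The resulting mitigator is nonadaptive and makes $O(k^3\beta^{-4}\log(k/\delta))$ queries. The same proof covers product distributions (Remark 9), which relaxes the uniformity assumption that [CDS26] list as a limitation.

### 1.2 Relation to Prior Work

The closest work is [CDS26], whose central ingredient is Lemma 3.6 of [DMN19]. That lemma is proved in four stages:

1. Random restrictions and an anticoncentration inequality turn influential variables into large linear Fourier coefficients.
2. A randomized Håstad-type operator extracts candidate dictator functions.
3. A dictatorship test discards the bad candidates.
4. Duplicates are removed.

The resulting oracles are correct only on most inputs, and they query fixed subcubes. For this reason [CDS26] add a self-correction step and an analysis of the corruption inside each subcube. Our proof uses none of these six steps. Other users of coordinate oracles for arbitrary functions [ITW21, NP24, CPS25, BDK26] also build on the construction of [DMN19].

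Our replacement goes back to older ideas. Estimating the influence of the blocks of a random partition is due to Fischer et al. [FKR+04]. Reading a hidden variable by splitting its block according to the input is due to Diakonikolas et al. [DLM+07]. Alon and Weinstein [AW12] used random partitions to locally correct juntas. These ways of accessing hidden variables require $f$ to be very close to a junta. The fact that smoothing bounds total influence is standard [O'D14], and [DMN19] use it after their oracles have been built. Our contribution, which to our knowledge is new, is to show that after smoothing the partition method gives coordinate oracles for *every* $f$.

The outer argument follows [CDS26]: minimize empirical error through the oracles, define the canonical distribution by a run on $f$, and couple that run with the run on $\tilde f$. The observation that uniform queries tolerate a little corruption appears in [PRR06]. Lemma 5 is a one-step version of Lemma 6 of [CDS26], which adapts Claim 3.8 of [DMN19]. We prove everything that we use from these works.

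**Limitations.** As in [CDS26], the one-time search for a hypothesis takes time exponential in $k$. We have not optimized the polynomials.

### 1.3 Technical Overview

**Coordinate oracles:** Give each set $A$ of variables a weight $w(A)$, namely its influence after the Fourier mass at level $s$ has been damped by $(k/(k+1))^s$. Three uniformly distributed queries give an unbiased estimate of $w(A)$. Because of the damping, the weights of the individual variables sum to at most $k$, however complicated $f$ is.

Now split the variables at random into $\mathrm{poly}(k/\beta)$ blocks. Since the total weight is bounded, each block is likely to have negligible weight apart from its heaviest variable $\ell$. Keep the blocks of noticeable weight. For such a block $B$ and any input $x$, the set $\{i\in B:x_i=1\}$ has noticeable weight exactly when $x_\ell=1$. One estimate therefore reveals $x_\ell$.

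**Construction of the local mitigator:** Fixing the light variables of an optimal junta at random barely changes its expected error. So it suffices to minimize empirical error over juntas on the variables that we can read.

**Security of the mitigator:** All queries are uniform. The construction is therefore unlikely to see any difference between $f$ and $\tilde f$, and the estimates made during evaluation are biased by only $O(\varepsilon_0)$.

## A Preliminaries

### A.1 Notation

Let $\mathrm{dist}(f,g)=\Pr_x[f(x)\ne g(x)]$ for uniform $x$. We assume $1\le k\le d$ and, without loss of generality, $0<\beta,\delta\le1/3$. Throughout,

$$\rho=\frac{k}{k+1},\qquad \eta=\frac{\beta^2}{18k},\qquad m=\left\lceil\frac{5k^2}{\beta\eta^2}\right\rceil .$$

We use Hoeffding's inequality in the following form. The average of $t$ i.i.d. variables with values in an interval of length $c$ is within $a$ of its mean, except with probability at most $2e^{-2ta^2/c^2}$.

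### A.2 Hypothesis classes

The class $\mathcal C$ is a nonempty set of functions $\{0,1\}^d\to\{\pm1\}$, closed under fixing variables to constants and under renaming variables. For each target $f$, fix a nearest function $g^*\in\mathcal C_k$ and put $\mathrm{opt}=\mathrm{dist}(f,g^*)$.

For $0\le r\le d$, let $\mathcal C_{r,k}$ be the set of members of $\mathcal C_k$ that depend only on $x_1,\dots,x_r$, viewed as functions on $\{0,1\}^r$. If $r\le k$, they all lie in $\mathcal C'_k$. Otherwise each is a member of $\mathcal C'_k$ applied to $k$ of the $r$ variables. Hence $|\mathcal C_{r,k}|\le m^k|\mathcal C'_k|$ whenever $r\le m$. As in the exhaustive search of [CDS26], the algorithm is able to list the truth tables of $\mathcal C'_k$.

### A.3 Fourier basics

Write $f=\sum_{S\subseteq[d]}\hat f(S)\chi_S$ in the orthonormal basis $\chi_S(x)=\prod_{i\in S}(-1)^{x_i}$, so that $\sum_S\hat f(S)^2=1$. The *weight* of a set $A\subseteq[d]$ is

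$$w(A)=\sum_{S:\,S\cap A\ne\emptyset}\rho^{|S|}\hat f(S)^2,\qquad\text{and}\qquad w_i=w(\{i\}).$$

Comparing terms gives

$$\max_{i\in A}w_i\le w(A)\le\sum_{i\in A}w_i. \tag{1}$$

Since $s\rho^s\le\rho+\rho^2+\dots+\rho^s\le k$ for every integer $s\ge0$, we also have

$$\sum_{i\in[d]}w_i=\sum_S|S|\rho^{|S|}\hat f(S)^2\le k. \tag{2}$$

The *leader* $\ell(B)$ of a nonempty set $B$ is its element of largest weight, with ties going to the smallest index. Weights and leaders always refer to the target $f$. The algorithms never identify a leader.

### A.4 The local mitigation model

**Definition 1 (Oracle algorithms).** Let $\mathcal O^F$ be a randomized algorithm with oracle $F$ and outputs in $\{\pm1\}$. Let $h_{\mathcal O^F}(x)$ be its more likely output on $x$, with ties going to $1$. The algorithm *implements* this function *with error $\delta$* if, for every $x$, it outputs $h_{\mathcal O^F}(x)$ with probability at least $1-\delta$.

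**Definition 2 (Canonicalization).** For a fixed class $\mathcal C$, a *canonicalization* assigns to each $(f,k,\beta)$ a distribution $\mathcal G^{\rm ideal}(f,k,\beta)$ over Boolean functions on $\{0,1\}^d$.

**Theorem 3** (Theorem 4 of [CDS26]). *There is a polynomial $p$ such that every class $\mathcal C$ as above has a canonicalization $\mathcal G^{\rm ideal}$ and a randomized algorithm $\mathcal M$ with the following properties. The algorithm receives an oracle $\tilde f$ and parameters $d,k,\beta,\delta,\varepsilon_0$ with $1/\varepsilon_0\ge p(k,1/\beta,\log|\mathcal C'_k|)$. It outputs a description of a randomized oracle algorithm $\mathcal O^{\tilde f}$.*

1. ***Efficiency of $\mathcal M$.*** *It always uses at most $\mathrm{poly}(k,1/\beta,\log|\mathcal C'_k|)$ queries and $d\cdot\mathrm{poly}((k/\beta)^k|\mathcal C'_k|)$ time.*
2. ***Efficiency of $\mathcal O^{\tilde f}$.*** *It always uses at most $\mathrm{poly}(k/\beta)\log(1/\delta)$ queries and $d\cdot\mathrm{poly}(k/\beta)\log(1/\delta)$ time.*
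3. ***Accuracy.*** *The distribution $\mathcal G^{\rm ideal}(f,k,\beta)$ is supported on functions $g\in\mathcal C_k$ with $\mathrm{dist}(f,g)\le\mathrm{opt}+\beta$.*
4. ***Security.*** *Suppose $\mathrm{dist}(f,\tilde f)\le\varepsilon_0$. With probability at least $1-\beta$, the function $h_{\mathcal O^{\tilde f}}$ lies in $\mathcal C_k$ and is implemented with error $\delta$. Its distribution is within total variation distance $\beta$ of $\mathcal G^{\rm ideal}(f,k,\beta)$.*

## B Tools for influential coordinates

### B.1 Coordinate oracles

The next lemma gives access to all variables of large weight. We prove it in Section D. For $0<\gamma<1$, put $q(\gamma)=3\lceil32\eta^{-2}\ln(2/\gamma)\rceil$.

**Lemma 4.** *There are randomized oracle algorithms* Select *and* Read *with the following properties.*

1. Select *makes at most $m\,q(\beta/(5m))$ queries and outputs disjoint nonempty sets $B_1,\dots,B_r\subseteq[d]$ with $0\le r\le m$.* Read$(B,x,\gamma)$ *makes $q(\gamma)$ queries and outputs a bit. For every input and oracle, each query is uniform on $\{0,1\}^d$, and the time per query is $d\cdot\mathrm{poly}(k/\beta)$.*
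2. *With probability at least $1-2\beta/5$, the output of* Select$^f$ *is* good, *meaning that both of the following hold.*
   - *(a) Every variable $i\notin\{\ell(B_1),\dots,\ell(B_r)\}$ has $w_i\le6\eta$.*
   - *(b) For all $j,x,\gamma$ and every Boolean $F$ with $\mathrm{dist}(f,F)\le\eta/16$, the call* Read$^F(B_j,x,\gamma)$ *returns $x_{\ell(B_j)}$ with probability at least $1-\gamma$.*

### B.2 Approximation using heavy coordinates

**Lemma 5.** *Suppose $w_i\le6\eta$ for all $i\notin H$. Then some $g\in\mathcal C_k$ depending only on variables in $H$ has $\mathrm{dist}(f,g)\le\mathrm{opt}+\beta/2$.*

*Proof.* Let $K$ be the set of at most $k$ variables on which $g^*$ depends, and let $L=K\setminus H$. Obtain $g$ from $g^*$ by fixing the variables in $L$ to uniformly random values. Then $g\in\mathcal C_k$, and $g$ depends only on variables in $H$.

Averaging over these values deletes the Fourier terms of $g^*$ that meet $L$ and preserves the others. Since $\mathrm{dist}(f,g)=\frac12(1-\mathbf E_x[f(x)g(x)])$,

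$$\mathbf E_g[\mathrm{dist}(f,g)]-\mathrm{opt}
=\frac12\sum_{\substack{S\subseteq K\\ S\cap L\neq\emptyset}}\hat f(S)\,\widehat{g^*}(S)
\le\frac12\sqrt{\rho^{-k}\,w(L)}
\le\frac12\sqrt{3\cdot6k\eta}=\frac\beta2 .$$

The first inequality is Cauchy–Schwarz, with $\sum_S\widehat{g^*}(S)^2=1$ and $|S|\le k$. The second uses (1) and $\rho^{-k}=(1+1/k)^k<3$. Some choice of $g$ does at least as well as the average. ∎

## C Local mitigators for junta subclasses

Put $n=\lceil8\beta^{-2}\ln(10m^k|\mathcal C'_k|/\beta)\rceil$ and $\gamma_0=\beta/(5mn)$. Every subroutine call below uses fresh randomness.

> **Algorithm 1: the construction algorithm $\mathcal M$**
>
> 1. Run Select to obtain $B_1,\dots,B_r$.
> 2. Draw $n$ independent uniform points. For each such point $x$, form the string $(\mathrm{Read}(B_j,x,\gamma_0))_{j\le r}$ and label it with the oracle's value at $x$.
> 3. Let $h$ be the first member of $\mathcal C_{r,k}$ that makes the fewest mistakes on these $n$ labeled strings.
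> 4. Output the following algorithm $\mathcal O$. On input $x$, call $\mathrm{Read}(B_j,x,\delta/k)$ for each of the at most $k$ indices $j$ on which $h$ depends, and evaluate $h$ on the results.

### C.1 Efficiency

The number of queries made by $\mathcal M$ is at most

$$N:=n+m(n+1)\,q(\gamma_0)=\mathrm{poly}(k,1/\beta,\log|\mathcal C'_k|).$$

Step 3 examines at most $m^k|\mathcal C'_k|$ hypotheses, and $m=O(k^4/\beta^5)$. The total time is therefore $d\cdot\mathrm{poly}((k/\beta)^k|\mathcal C'_k|)$.

The mitigator stores at most $k$ blocks, together with $h$ as a decision tree of depth at most $k$. It makes at most $k\,q(\delta/k)=O(k^3\beta^{-4}\log(k/\delta))$ queries, each taking time $d\cdot\mathrm{poly}(k/\beta)$. This proves items 1 and 2 of Theorem 3.

### C.2 Canonicalization and accuracy

For $h\in\mathcal C_{r,k}$, define $g_h(x)=h(x_{\ell(B_1)},\dots,x_{\ell(B_r)})$. The leaders are distinct and $\mathcal C$ is closed under renaming. So the functions $g_h$ are exactly the members of $\mathcal C_k$ that depend only on these leaders.

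**Lemma 6.** *Run $\mathcal M$ with oracle $f$. With probability at least $1-4\beta/5$, the output of Step 1 is good and the chosen $h$ satisfies $\mathrm{dist}(f,g_h)\le\mathrm{opt}+\beta$.*

*Proof.* The output of Step 1 is good except with probability $2\beta/5$. Fix a good output. By Lemma 4(b), all calls to Read in Step 2 are correct except with probability $mn\gamma_0=\beta/5$.

By Hoeffding's inequality and a union bound, every candidate $g_{h'}$ has empirical error on the $n$ points within $\beta/4$ of $\mathrm{dist}(f,g_{h'})$, except with probability $2m^k|\mathcal C'_k|e^{-n\beta^2/8}\le\beta/5$.

When both events hold, the error of $g_h$ exceeds that of the best candidate by at most $\beta/2$. By Lemma 4(a) and Lemma 5, the best candidate has error at most $\mathrm{opt}+\beta/2$. ∎

To define $\mathcal G^{\rm ideal}(f,k,\beta)$, run Steps 1–3 with oracle $f$ and output

$$g^{\rm ideal}=\begin{cases}g_h&\text{if }\mathrm{dist}(f,g_h)\le\mathrm{opt}+\beta,\\ g^*&\text{otherwise.}\end{cases}$$

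This experiment does not involve $\tilde f$, $\delta$ or $\varepsilon_0$, and item 3 holds by definition.

### C.3 Security

Choose $p$ so that the hypothesis on $\varepsilon_0$ implies $\varepsilon_0\le\beta/(5N)$. Since $N\ge96/\eta^2$, this also gives $\varepsilon_0\le\eta/16$.

Run $\mathcal M^f$ and $\mathcal M^{\tilde f}$ with the same randomness, and use the first run to generate $g^{\rm ideal}$. The $n$ sample points are uniform, and each query of a subroutine is uniform conditioned on everything preceding the call. So $\mathcal M^f$ queries a point where $f\ne\tilde f$ with probability at most $N\varepsilon_0\le\beta/5$.

With probability at least $1-\beta$, therefore, no such point is queried and the conclusion of Lemma 6 holds. In that event the two runs produce the same good blocks and the same $h$, and $g^{\rm ideal}=g_h$. Apply Lemma 4(b) with $F=\tilde f$ to the at most $k$ calls made by $\mathcal O$. A union bound gives

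$$\Pr\big[\mathcal O^{\tilde f}(x)=g^{\rm ideal}(x)\big]\ge1-\delta>\tfrac12\qquad\text{for every }x.$$

Thus, with probability at least $1-\beta$, we have $h_{\mathcal O^{\tilde f}}=g^{\rm ideal}\in\mathcal C_k$, and this function is implemented with error $\delta$. The same coupling bounds the total variation distance by $\beta$. This proves item 4, and with it Theorem 3. ∎

## D Proof of Lemma 4

We need two facts: weights can be estimated, and a random partition isolates the leaders.

**Lemma 7.** *There is an algorithm* Est$^F(A,\gamma)$ *that makes $q(\gamma)$ nonadaptive queries to a Boolean function $F$, each uniform on $\{0,1\}^d$. If $\mathrm{dist}(f,F)\le\eta/16$, then its output is within $\eta$ of $w(A)$ with probability at least $1-\gamma$.*

*Proof.* Draw $y$ uniformly. Obtain $z$ from $y$ by redrawing each bit independently with probability $1-\rho$. Obtain $z'$ from $z$ by redrawing all the bits in $A$. Each of $y,z,z'$ is uniform. The algorithm averages $t=q(\gamma)/3$ independent copies of

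$$F(y)F(z)-F(y)F(z')\in[-2,2].$$

We have $\mathbf E[\chi_S(z)\mid y]=\rho^{|S|}\chi_S(y)$. The value of $\mathbf E[\chi_S(z')\mid y]$ is the same if $S\cap A=\emptyset$, and is $0$ otherwise. So for $F=f$ the mean is exactly $w(A)$.

Replacing $f$ by $F$ changes each of the two products with probability at most $\eta/8$, and then by $2$. The mean therefore moves by at most $\eta/2$. By Hoeffding's inequality, the average is within $\eta/2$ of its mean except with probability $2e^{-t\eta^2/32}\le\gamma$. ∎

**Lemma 8.** *Assign each variable independently and uniformly to one of $m$ blocks. With probability at least $1-\beta/5$, every nonempty block $B$ satisfies*

$$R(B):=\sum_{i\in B\setminus\{\ell(B)\}}w_i\le\eta .$$

*Proof.* Let $Z$ be the sum of $w_iw_j$ over ordered pairs $i\ne j$ that share a block. By (2), $\mathbf E[Z]\le k^2/m\le\beta\eta^2/5$. Markov's inequality gives $Z\le\eta^2$ with probability at least $1-\beta/5$.

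After any one variable is removed from a block $B$, the remaining weights sum to at least $R(B)$, because the leader is the heaviest. Hence, for every nonempty block $B$,

$$Z\ge\sum_{i\in B}w_i\sum_{j\in B\setminus\{i\}}w_j\ge R(B)\sum_{i\in B}w_i\ge R(B)^2. \qquad ∎$$

*Proof of Lemma 4.* The two algorithms are as follows.

> **Select:** Draw the partition of Lemma 8. Keep each nonempty block $B$ for which $\mathrm{Est}(B,\beta/(5m))>5\eta$.
>
> **Read$(B,x,\gamma)$:** Return $1$ if $\mathrm{Est}(\{i\in B:x_i=1\},\gamma)>2\eta$, and $0$ otherwise.

Item 1 follows from the construction in Lemma 7. For item 2, Lemmas 7 and 8 show that with probability at least $1-2\beta/5$, every nonempty block has $R(B)\le\eta$ and every estimate made by Select$^f$ is accurate to within $\eta$. Assume that this happens.

(a) A variable in a discarded block $B$ has weight at most $w(B)\le6\eta$. A variable other than the leader in a kept block $B$ has weight at most $R(B)\le\eta$.

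(b) Let $B$ be a kept block with leader $\ell$. Then $w(B)>4\eta$, so (1) gives $w_\ell\ge w(B)-R(B)>3\eta$. For any $x$, put $A=\{i\in B:x_i=1\}$. By (1) again,

$$x_\ell=1\ \Longrightarrow\ w(A)\ge w_\ell>3\eta,\qquad\qquad x_\ell=0\ \Longrightarrow\ w(A)\le R(B)\le\eta .$$

So Read returns $x_\ell$ whenever its estimate is within $\eta$ of $w(A)$. By Lemma 7, this has probability at least $1-\gamma$ for every oracle $F$ with $\mathrm{dist}(f,F)\le\eta/16$. ∎

**Remark 9 (Product distributions).** Let $\mu$ be a product distribution on $\{0,1\}^d$ with no constant coordinate. Theorem 3 remains true with distances measured under $\mu$, provided that $\mathcal M$ and $\mathcal O$ can draw unlabeled samples from $\mu$. In the algorithms, replace uniform points by samples from $\mu$, and redraw bits by copying them from a fresh sample. Every query then has distribution $\mu$. In the analysis, take $\chi_S(x)=\prod_{i\in S}(x_i-\mathbf E x_i)/\sqrt{\mathbf{Var}\,x_i}$. We used only that the $\chi_S$ form an orthonormal basis and are products of independent mean-zero factors, one for each $i\in S$. All the proofs and constants are therefore unchanged.
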